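\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\cost}{\mathrm{cost}}

\title{Neutral Edges Pay for Their Triangles:\\
A Short Proof of the 2.06 Bound\\ for Chromatic Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Chromatic Correlation Clustering (CCC), one partitions an edge-colored complete graph and colors the parts so that few edges disagree with the result. Shihab, Akter, and Sharma state that the standard LP for CCC, with an added cross-color inequality, can be rounded within a factor $2.06$, the factor known without colors. We give a short, self-contained proof of this bound. It applies to every feasible solution of the standard LP and uses neither the added inequality nor their correlated rounding.

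The proof has two parts. First, we change one probability in the usual pivot algorithm, after which a single estimate handles all triangles containing a neutral edge. Second, the remaining triangles are those of the uncolored problem. They are covered by a theorem of Chawla, Makarychev, Schramm, and Yaroslavtsev, whose bound we also reprove by hand with piecewise linear rounding functions. Our algorithm treats the colors independently, so it also shows that the lower bounds above $2.06$ claimed by Shihab et al.\ do not hold for the integrality gap or for general color-independent rounding.
\end{abstract}

\section{Introduction}

Correlation Clustering (CC) asks for a partition of a complete signed graph that contradicts as few signs as possible~\citep{bbc}. Its metric LP can be rounded within a factor $2.06$~\citep{cmsy}. In \emph{Chromatic Correlation Clustering} (CCC)~\citep{bonchi}, each similar pair has one of $L$ colors, and it is satisfied only inside a cluster of that color.

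The usual way to round the CCC relaxation is to group the vertices by majority color and run a pivot algorithm in each group. This gives the ratios $2.5$~\citep{xiu} and $2.15$~\citep{fll}. The loss against CC comes from \emph{neutral} edges, which lie inside the group of one color but carry another. Fan, Lee, and Lee~\citep{fll} showed that their analysis cannot go below $2.11$ when each edge is rounded according to its type and length.

Shihab, Akter, and Sharma~\citep[Theorem 8.4]{sas} state that
\begin{equation}\label{eq:goal}
\E[\cost]\le 2.06\cdot\LP
\end{equation}
can nevertheless be achieved for every $L$. Their algorithm, C4, adds a cross-color inequality to the LP, samples a color for each pivot, and packs the joining events of all colors into disjoint intervals. This suggests a question:

\begin{quote}
\emph{How little must the usual algorithm change in order to reach $2.06$?}
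\end{quote}

One probability suffices. Let $x^c_u$ be the fraction of vertex $u$ that the LP does not assign to color $c$. Inside the group of $c$, we let a vertex join the pivot across a neutral edge $uv$ with probability
\[
\tfrac12-\min\{x^c_u,x^c_v\}.
\]

First, we show that under this rule a neutral edge pays for any triangle containing it (Section~\ref{sec:neutral}). Each of the other two edges loses at most half of what the neutral edge gains. The proof takes a few lines and uses neither the triangle inequality nor the formulas of the other rounding functions.

Second, we deduce~\eqref{eq:goal} (Section~\ref{sec:main}). The only other ingredient is the triple inequality for ordinary CC, which both \citep{fll} and \citep{sas} take from~\citep{cmsy}. A reader may cite it in the same way or read the short proof in Appendix~\ref{app:one}.

Third, we settle how~\eqref{eq:goal} relates to the other headline claim of~\citep{sas}, a decomposition of the gap as $2.06+\frac{L-1}{L}\Delta_\infty$ with $\Delta_\infty\approx0.0734$. As a statement about the integrality gap, or about all color-independent algorithms, that formula is false (Corollary~\ref{cor:gap}). We therefore take~\eqref{eq:goal} as the theorem to be proved. We prove it for the same LP with a different rounding, because the C4 rounding itself violates~\eqref{eq:goal} on some feasible solutions (Appendix~\ref{app:c4}).

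\section{Related Work}

Bonchi et al.~\citep{bonchi} introduced CCC. Anava et al.~\citep{anava} obtained the ratio $4$ by LP rounding, and Klodt et al.~\citep{klodt} obtained $3$ by pivoting. Our algorithm is closest to those of Xiu et al.~\citep{xiu} and Fan, Lee, and Lee~\citep{fll}. From them we take the majority classes, the three edge types, the charge for edges outside the classes, and the lower bound on the LP cost of a neutral edge. Fan et al.\ already use the inequality of~\citep{cmsy} for triangles without neutral edges, and reach $2.15$ by examining six further sign patterns. Our rule for neutral edges and Lemma~\ref{lem:neutral} replace those six cases. The statement~\eqref{eq:goal} is due to Shihab et al.~\citep{sas}.

The analysis of random pivots through triples goes back to Ailon, Charikar, and Newman~\citep{acn}. Chawla et al.~\citep{cmsy} introduced separate rounding functions for the two signs and proved the constant $2.06$. Appendix~\ref{app:one} follows their division into sign patterns and their idea of passing to tight triangles, with functions chosen to shorten the algebra. We phrase the accounting in terms of edge budgets, as in~\citep{cao}.

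Stronger relaxations give better ratios against the integral optimum. Chromatic versions of the exponential-size cluster LP~\citep{cao} yield $2+\varepsilon$~\citep{abbasi} and $1.64$~\citep{lfl}. These results do not bound the cost in terms of the standard LP, so they do not imply~\eqref{eq:goal}.

\section{Preliminaries}

We first fix notation and recall the pivot framework.

\subsection{The Problem and Its LP Relaxation}

An instance consists of a vertex set $V$, a set $\mathcal L$ of $L$ colors, and a labeling $\varphi:\binom V2\to\mathcal L\cup\{\gamma\}$. A solution partitions $V$ into clusters and gives each cluster a color. An edge labeled $\gamma$ costs $1$ if it lies inside a cluster. An edge labeled $c\in\mathcal L$ costs $1$ unless it lies inside a cluster of color $c$.

The standard relaxation~\citep{anava,xiu} has variables $x^c_u,x^c_{uv}\in[0,1]$ and constraints
\begin{equation}\label{eq:lp}
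x^c_{uv}\ge\max\{x^c_u,x^c_v\},\qquad
x^c_{uw}\le x^c_{uv}+x^c_{vw},\qquad
\sum_{c\in\mathcal L}x^c_u=L-1.
\end{equation}
It minimizes $\LP(x)=\sum_e\ell_e$, where $\ell_e=x^{\varphi(e)}_e$ if $\varphi(e)\in\mathcal L$, and $\ell_e=\sum_c(1-x^c_e)$ if $\varphi(e)=\gamma$. The last constraint says that $\sum_c(1-x^c_u)=1$, so
\begin{equation}\label{eq:two}
x^c_u+x^{c'}_u\ge1\qquad\text{whenever }c\ne c'.
\end{equation}

\begin{remark*}[The added inequality]
The LP of~\citep{sas} also requires $\sum_c x^c_{uv}\ge L-1$. This follows by summing $x^c_{uv}\ge x^c_u$ over $c$, so the two LPs have the same feasible solutions.
\end{remark*}

\subsection{Pivoting Inside Majority Classes}

Let $S_c=\{u:x^c_u<1/2\}$. These classes are disjoint by~\eqref{eq:two}. An edge $e$ inside $S_c$ has \emph{length} $x^c_e$. It is \emph{positive} if its label is $c$, \emph{negative} if its label is $\gamma$, and \emph{neutral} otherwise.

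Suppose that each such edge has a \emph{joining probability} $p_e$. (In \citep{cmsy,fll,sas}, the letter $p$ denotes the complementary probability.) To \emph{pivot} on $S_c$, repeat the following until no vertex remains. Choose a remaining vertex $w$ uniformly at random, let every other remaining vertex $v$ join it independently with probability $p_{vw}$, and remove the resulting cluster, giving it color $c$.

\subsection{Triple-Based Accounting}

Give each edge inside $S_c$ a \emph{budget} $b_e\ge0$. An edge is \emph{settled} in the first round that removes one of its endpoints. Its cost is determined in that round, and we then collect its budget minus its cost.

Write $s\vee t=s+t-st$, and note that $s\vee t\ge\max\{s,t\}$ for $s,t\in[0,1]$. Suppose that $u$ and $v$ remain and the pivot is $w$. Put $s=p_{uw}$ and $t=p_{vw}$, with the convention $p_{ww}=1$. Then $uv$ is settled with probability $s\vee t$, and it lies inside the new cluster with probability $st$. The expected amount collected from it is therefore
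\[
\sigma_w(uv)=
\begin{cases}
(b_{uv}-1)(s\vee t)+st & \text{if $uv$ is positive},\\
b_{uv}\,(s\vee t)-st & \text{if $uv$ is negative},\\
(b_{uv}-1)(s\vee t) & \text{if $uv$ is neutral}.
\end{cases}
\]
For distinct $u,v,w$, let $F(uvw)=\sigma_w(uv)+\sigma_v(uw)+\sigma_u(vw)$.

\begin{lemma}[Pivot accounting~\citep{acn,cmsy}]\label{lem:account}
Suppose that $\sigma_u(uv)\ge0$ for all distinct $u,v\in S_c$, and $F(uvw)\ge0$ for all distinct $u,v,w\in S_c$. Then the expected cost of the edges inside $S_c$ is at most the sum of their budgets.
\end{lemma}

\begin{proof}
Given the set $U$ of remaining vertices, the next round collects in expectation
\[
\frac1{|U|}\Bigg(\sum_{uv\in\binom U2}\big(\sigma_u(uv)+\sigma_v(uv)\big)+\sum_{uvw\in\binom U3}F(uvw)\Bigg)\ge0.
\]
There are at most $|S_c|$ rounds, and each edge is settled exactly once.
\end{proof}

The next definition records what this lemma requires when there are no neutral edges.

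\begin{definition}[Admissible pair]\label{def:adm}
Let $\alpha\ge2$ and $h^+,h^-:[0,\alpha]\to[0,1]$. For an edge $e$ of length $d$, set
\begin{equation}\label{eq:signed}
\begin{aligned}
b_e&=\alpha d, & p_e&=h^+(b_e) &&\text{if $e$ is positive},\\
b_e&=\alpha(1-d), & p_e&=h^-(b_e) &&\text{if $e$ is negative}.
\end{aligned}
\end{equation}
The pair $(h^+,h^-)$ is \emph{$\alpha$-admissible} if
\begin{enumerate}[nosep,label=(A\arabic*)]
\item $h^+(b)\ge1-b$ and $h^-(b)\le b$ for all $b$, and
\item $F\ge0$ on every triangle of positive and negative edges whose lengths lie in $[0,1]$ and satisfy the triangle inequalities.
\end{enumerate}
\end{definition}

\begin{lemma}[One-color inequality~\citep{cmsy}]\label{lem:one}
There is an explicit $2.06$-admissible pair.
\end{lemma}

Chawla et al.~\citep[Theorem 2, Section 2.2, and Appendix A]{cmsy} prove (A2) when the joining probability is $1-d$ on negative edges and $1-f^+(d)$ on positive edges, where
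\begin{equation}\label{eq:fplus}
f^+(d)=\min\Big\{1,\Big(\frac{\max\{0,\,d-0.19\}}{0.5095-0.19}\Big)^2\Big\}.
\end{equation}
Condition (A1) holds because $f^+(d)\le d/0.5095\le2d$. Appendix~\ref{app:one} gives an independent proof of the lemma.

\section{The Neutral Edge Lemma}\label{sec:neutral}

We now choose the remaining probabilities and budgets. Fix an $\alpha$-admissible pair, and use~\eqref{eq:signed} on the positive and negative edges.

\begin{definition}[Neutral rule]
For a neutral edge $uv$ inside $S_c$, set
\begin{equation}\label{eq:neutral}
p_{uv}=\tfrac12-\min\{x^c_u,x^c_v\}\in(0,\tfrac12],\qquad b_{uv}=1+2p_{uv}.
\end{equation}
\end{definition}

\begin{lemma}[A neutral edge pays for its triangle]\label{lem:neutral}
If $u,v,w\in S_c$ are distinct and $uv$ is neutral, then $F(uvw)\ge0$.
\end{lemma}

\begin{proof}
Put $m=p_{uv}$, $s=p_{uw}$, and $t=p_{vw}$. Then $\sigma_w(uv)=2m(s\vee t)$. By the symmetry between $u$ and $v$, it suffices to show that
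\[
\sigma_v(uw)\ge-m(s\vee t).
\]
If $uw$ is neutral or negative, then $\sigma_v(uw)\ge-mt$, which is enough. If $uw$ is positive, we have two bounds on its budget. The LP gives $b_{uw}\ge2x^c_{uw}\ge2x^c_u\ge1-2m$, and (A1) gives $b_{uw}\ge1-s$. Using one on each of the first two terms below,
\begin{align*}
\sigma_v(uw)&=(b_{uw}-1)\,t+(b_{uw}-1)\,m(1-t)+mt\\
&\ge-2mt-sm(1-t)+mt=-m(s\vee t).\qedhere
\end{align*}
\end{proof}

\section{Reaching 2.06: Pivoting with the Neutral Rule}\label{sec:main}

With every triangle accounted for, it remains to compare the budgets with the LP objective.

\begin{algorithm}[H]
\caption{Majority-color pivoting with the neutral rule}\label{alg:main}
\begin{algorithmic}[1]
\State Given a feasible solution $x$ of~\eqref{eq:lp}, form the classes $S_c=\{u:x^c_u<1/2\}$.
\State Make each vertex outside these classes a singleton of any color.
\State Pivot on each $S_c$ with the joining probabilities~\eqref{eq:signed} and~\eqref{eq:neutral}.
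\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
For every number of colors, every $\alpha$-admissible pair, and every feasible $x$, Algorithm~\ref{alg:main} satisfies $\E[\cost]\le\alpha\cdot\LP(x)$. In particular, every feasible $x$ can be rounded in polynomial time so that
\[
\E[\cost]\le2.06\cdot\LP(x).
\]
\end{theorem}

\begin{proof}
Consider first an edge $uv$ that lies inside no class. Its endpoints are separated. If its label is $\gamma$, it costs nothing. If its label is a color $c$, then some endpoint lies outside $S_c$, so $\ell_{uv}\ge1/2$ and the edge costs $1\le\alpha\ell_{uv}$.

Now consider the edges inside $S_c$. For a positive, negative, or neutral edge, $\sigma_u(uv)$ equals $b_{uv}-1+p_{uv}$, $b_{uv}-p_{uv}$, or $2p_{uv}$, respectively. The first two are nonnegative by (A1), and the third is positive. Triangles with a neutral edge have $F\ge0$ by Lemma~\ref{lem:neutral}, and the others by (A2). Thus Lemma~\ref{lem:account} bounds the expected cost of these edges by the sum of their budgets.

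Finally, $b_e\le\alpha\ell_e$ for each of these edges. This is immediate for positive and negative edges. For a neutral edge $uv$ of color $c'$, inequalities~\eqref{eq:lp} and~\eqref{eq:two} give
\[
\ell_{uv}\ge\max\{x^{c'}_u,x^{c'}_v\}\ge1-\min\{x^c_u,x^c_v\}=b_{uv}/2.
\]
Summing over all edges proves the first claim, and Lemma~\ref{lem:one} gives the second.
\end{proof}

An algorithm is \emph{color-independent} in the sense of~\citep[Definition 8.1]{sas} if its clustering of each class uses no information from the other classes.

\begin{corollary}[No staircase above $2.06$]\label{cor:gap}
For every $L$, the standard LP has integrality gap at most $2.06$, and a color-independent algorithm rounds it within this factor.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to an optimal $x$. To cluster $S_c$, Algorithm~\ref{alg:main} reads only the edge types and the variables of color $c$ within $S_c$.
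\end{proof}

Hence the values of $2.0967$ and above given for $L\ge2$ in~\citep[Theorems 6.3 and 6.4]{sas} are lower bounds neither on the integrality gap nor on the ratio of all color-independent algorithms.

\begin{remark*}[Consistency with the $2.11$ bound]
The lower bound of~\citep{fll} assumes that all neutral edges of the same length have the same joining probability. It compares two triangles. A triangle with two neutral edges of length $1/2$ and a negative edge of length $1$ forces this probability to be small. A triangle with two positive edges of length $1/4$ and a neutral edge of length $1/2$ forces it to be larger. The vertex variables tell these situations apart: the first is tight when they are near $1/2$, while in the second they are at most $1/4$. Rule~\eqref{eq:neutral} uses this information.
\end{remark*}

\section{Discussion and Open Problems}

Theorem~\ref{thm:main} carries every admissible pair for CC over to CCC with no loss. All the steps involving colors need only $\alpha\ge2$, so the excess $0.06$ comes entirely from the one-color inequality. The integrality gap is at least $2$ already for one color~\citep{cgw}. We do not determine its exact value in $[2,2.06]$, or whether that value depends on $L$.

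\begin{thebibliography}{99}\small

\bibitem{abbasi} F.~Abbasi, H.-C.~An, J.~Byrka, C.~Lee, and Y.~Shin. Approximating (weighted) chromatic correlation clustering via cluster LP. In \emph{APPROX/RANDOM}, 2026.

\bibitem{acn} N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent information: Ranking and clustering. \emph{J.~ACM}, 55(5), 2008.

\bibitem{anava} Y.~Anava, N.~Avigdor-Elgrabli, and I.~Gamzu. Improved theoretical and practical guarantees for chromatic correlation clustering. In \emph{WWW}, 2015.

\bibitem{bbc} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 56:89--113, 2004.

\bibitem{bonchi} F.~Bonchi, A.~Gionis, F.~Gullo, and A.~Ukkonen. Chromatic correlation clustering. In \emph{KDD}, 2012.

\bibitem{cao} N.~Cao, V.~Cohen-Addad, E.~Lee, S.~Li, A.~Newman, and L.~Vogl. Understanding the cluster linear program for correlation clustering. In \emph{STOC}, 2024.

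\bibitem{cgw} M.~Charikar, V.~Guruswami, and A.~Wirth. Clustering with qualitative information. \emph{J.~Comput.\ Syst.\ Sci.}, 71(3):360--383, 2005.

\bibitem{cmsy} S.~Chawla, K.~Makarychev, T.~Schramm, and G.~Yaroslavtsev. Near optimal LP rounding algorithm for correlation clustering on complete and complete $k$-partite graphs. In \emph{STOC}, 2015. Numbering follows arXiv:1412.0681.

\bibitem{fll} C.~Fan, D.~Lee, and E.~Lee. Improved approximation algorithms for chromatic and pseudometric-weighted correlation clustering. In \emph{NeurIPS}, 2025. arXiv:2505.21939.

\bibitem{klodt} N.~Klodt, L.~Seifert, A.~Zahn, K.~Casel, D.~Issac, and T.~Friedrich. A color-blind 3-approximation for chromatic correlation clustering and improved heuristics. In \emph{KDD}, 2021.

\bibitem{lfl} D.~Lee, C.~Fan, and E.~Lee. 1.64-approximation for chromatic correlation clustering via chromatic cluster LP. arXiv:2507.15417, 2025.

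\bibitem{sas} I.~F.~Shihab, S.~Akter, and A.~Sharma. Why colors make clustering harder: Global integrality gaps, the price of fairness, and color-coupled algorithms in chromatic correlation clustering. arXiv:2604.15738, 2026.

\bibitem{xiu} Q.~Xiu, K.~Han, J.~Tang, S.~Cui, and H.~Huang. Chromatic correlation clustering, revisited. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix

\section{Direct Proof of the One-Color Inequality (Lemma~\ref{lem:one})}\label{app:one}

This appendix removes the dependence on the case analysis of~\citep{cmsy}. Let $\alpha=2.06$ and
\[
h^+(b)=\min\Big\{1,\max\Big\{0,\frac{19-18b}{8}\Big\}\Big\},\qquad
h^-(b)=\min\Big\{\frac35,\max\Big\{\frac b2,\,b-\frac14\Big\}\Big\}.
\]
The function $h^+$ is nonincreasing and $\frac94$-Lipschitz, and $h^-$ is nondecreasing and $1$-Lipschitz. The budget $b$ and joining probability $p$ of an edge satisfy
\begin{align}
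b&\ge\tfrac1{18}(19-8p)\ge1-\tfrac25p &&\text{if the edge is positive and }p<1,\label{eq:P}\\
b&\ge\min\{2p,\,p+\tfrac14\}\ge2p-p^2\ge p &&\text{if the edge is negative}.\label{eq:N}
\end{align}
These give (A1), which is trivial for a positive edge with $p=1$. To prove (A2), number the edges of a triangle $1,2,3$, with signs in the order listed, budgets $b_i$, and joining probabilities $p_i$.

\medskip\noindent\textbf{Case 1: $(-,-,-)$.}
By~\eqref{eq:N}, edge $1$ contributes $b_1(p_2\vee p_3)-p_2p_3\ge p_1p_2-p_2p_3$. The three cyclic versions of this bound sum to zero.

\medskip\noindent\textbf{Case 2: $(+,-,-)$.}
Let $R=p_2\vee p_3$ and $\delta=|p_2-p_3|\le R$. Expanding gives
\[
F=b_1R+p_1(b_2+b_3-2R)+(1-p_1)(b_2p_3+b_3p_2+p_2p_3-R).
\]
By~\eqref{eq:N}, $b_2+b_3-2R\ge-\delta^2\ge-\delta R$. Hence
\[
F\ge R\,\big(b_1-p_1\delta-(1-p_1)\big).
\]
If $p_1=1$, this is nonnegative because $\delta\le|b_2-b_3|\le b_1$, by the Lipschitz bound and the triangle inequality. If $p_1<1$, it is nonnegative by~\eqref{eq:P} and $\delta\le\frac35$.

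\medskip\noindent\textbf{Case 3: $(+,+,+)$.}
Assume $b_1\le b_2\le b_3$, so that $p_1\ge p_2\ge p_3$. If $p_1<1$, substituting $18(b_i-1)\ge1-8p_i$ from~\eqref{eq:P} gives
\[
18F\ge2(p_1+p_2+p_3)+(p_1p_2+p_2p_3+p_3p_1)+24p_1p_2p_3\ge0.
\]
If $p_1=1$, then
\[
F=b_1(p_2\vee p_3)+b_2+b_3-2+2p_2p_3.
\]
When $p_2=1$, the triangle inequality and (A1) give $F\ge2(b_3-1+p_3)\ge0$. When $p_2<1$, we use $b_1\ge b_3-b_2\ge\frac49(p_2-p_3)$, and~\eqref{eq:P} for $b_2$ and $b_3$, to get
\begin{align*}
\tfrac94F&\ge(p_2-p_3)(p_2\vee p_3)+\tfrac14-p_2-p_3+4p_2p_3\\
&=(p_2+p_3-\tfrac12)^2+p_3(p_2-p_3)(2-p_2)\ge0.
\end{align*}

\medskip\noindent\textbf{Case 4: $(+,+,-)$.}
We use only the triangle inequality $b_1+b_2+b_3\ge\alpha$. With $q=p_3$,
\[
F=(b_1-1)(p_2\vee q)+(b_2-1)(p_1\vee q)+q(p_1+p_2)+b_3(p_1\vee p_2)-p_1p_2.
\]
By (A1), the coefficient of $q$ is at least $-p_1(1-p_2)-p_2(1-p_1)+p_1+p_2\ge0$. So lowering $q$ or $b_3$ cannot increase $F$, and we may assume that $b_3=\max\{0,\alpha-b_1-b_2\}$.

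We next reduce to $b_1,b_2\in[\frac{11}{18},\frac{19}{18}]$. If $b_1>\frac{19}{18}$, then $p_1=0$, and lowering $q$ to $0$ gives $F\ge(b_1-1+b_3)p_2\ge0$. The same holds for $b_2$, so assume that both are at most $\frac{19}{18}$. If $b_1<\frac{11}{18}$, move $\varepsilon=\frac{11}{18}-b_1$ from $b_3$ to $b_1$. This is possible because $\frac{11}{18}+\frac{19}{18}<\alpha$, and it keeps $p_1=1$. With $q$ held fixed, it changes $F$ by $\varepsilon\,((p_2\vee q)-1)\le0$, and updating $q$ can only lower $F$ further. Treat $b_2$ in the same way.

Now $b_i-1=(1-8p_i)/18$ for $i=1,2$. Fixing $p_1+p_2$ fixes $b_3$ and $q$, and makes $F$ an affine function of $p_1p_2$ with slope $-\frac89(1-q)-b_3-1<0$. We may therefore assume that $p_1=p_2=p$. Then $9b_3=\max\{0,\,8p-0.46\}$ and
\[
9F=q(1-p)+p\,G(p),\qquad\text{where}\quad G(p)=1-17p+q(10+8p)+9b_3(2-p).
\]
For $p\le0.0575$ we have $G(p)=1-17p>0$. On $[0.0575,0.62]$ we have $q=b_3/2$, and on $[0.62,1]$ we have $q=b_3-\frac14$. On each of these two intervals $q$ is affine in $p$ with slope at most $\frac89$, so $G$ is a quadratic with leading coefficient at most $\frac{64}9-8<0$. By concavity it suffices to check the endpoints:
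\[
G(0.0575)=0.0225,\qquad G(0.62)=0.41,\qquad G(1)=2.12.
\]
These values are exact and positive, which completes the proof. \qed

\section{Why the C4 Rounding Was Replaced}\label{app:c4}

This appendix is not used in the proof of Theorem~\ref{thm:main}. For $L=1$, the rounding in~\citep[Algorithm 1]{sas} is pivoting with joining probability $1-f^+(d)$ on edges of \emph{both} signs, where $f^+$ is the function~\eqref{eq:fplus}. The inequality of~\citep{cmsy} does not cover this choice.

\begin{proposition}
There are one-color instances with feasible solutions $x$ on which this rounding has expected cost greater than $2.13\cdot\LP(x)$.
\end{proposition}

\begin{proof}
Take two sides of $n$ vertices each. Edges between the sides are positive with length $0.4$, edges within a side are negative with length $0.8$, and all vertex variables are $0$. This solution is feasible, and $\LP(x)\le0.6n^2$. No vertex joins a pivot on its own side, and each vertex on the other side joins with probability $p=1-f^+(0.4)>0.56$.

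Consider a round in which the sides have $i$ and $j$ remaining vertices, and put $K=ij/(i+j)$. In expectation, this round
\begin{enumerate}[nosep,label=(\roman*)]
\item removes $2pK$ vertices other than the pivot,
\item settles $2K$ positive edges at the pivot,
\item settles $pK(i+j-2)$ other positive edges, all of which are cut, and
\item puts $\frac12p^2K(i+j-2)$ negative edges inside the cluster.
\end{enumerate}
Sum over the rounds and take expectations. The total of (i) is at most $2n$, so the total of (ii) is at most $2n/p$. The totals of (ii) and (iii) add up to $n^2$, and (iv) is $p/2$ times (iii). Hence $\E[\cost]\ge(1+p/2)(n^2-2n/p)$. Since $1.28/0.6>2.13$, the claim follows for large $n$.
\end{proof}

The argument in~\citep[Appendix C]{sas} uses only the feasibility of $x$, so it cannot be correct as written. The solution above is not LP-optimal, and we make no claim about that rounding on optimal solutions.

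\end{document}
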